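# Center Manifolds of Randomly Coupled Oscillators: From Emergent Symmetry to Arbitrary Envelope Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nonhyperbolic fixed point with no unstable modes, the long-time behavior of a network is carried by a center manifold. We ask which reduced equations arise when $N$ identical oscillators are coupled through a damped, rotation-invariant random matrix and $k$ of its eigenvalues are moved to the imaginary axis. The answer depends on the norm $\kappa$ of the spectral projector onto these modes. If $\kappa=O(\sqrt N)$ and the nonlinearity has bounded derivatives and slope below the damping, then with probability close to one an attracting center manifold exists up to an amplitude per unit independent of $N$. Under a moment condition on the matrix, if $\kappa=o(\sqrt N)$ the reduced Taylor coefficients become deterministic and all even terms vanish. When the units have a quadratic term, this condition on $\kappa$ is also necessary. Matrices with independent Gaussian entries lie at the threshold. For nonlinearities as above with a quadratic term, a single such matrix of large even size produces, with probability close to one, any prescribed slow envelope dynamics to any prescribed accuracy. One only has to choose which real eigenvalues to move.

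## I. Introduction

The collective activity of a large neural system is often described by a few variables. One explanation is that a few modes are held near the boundary of stability while the others are damped. Center manifold theory [1] then replaces the network by a low-dimensional equation. To judge how much this explanation predicts, one needs to know which equations an unstructured network can produce.

Moirogiannis, Hayton and Magnasco [2], building on [3], raised this question for identical oscillators coupled by a random matrix with a few shifted eigenvalues. For antisymmetric Gaussian coupling, their low-order calculations and simulations indicate that even nonlinearities drop out of the reduced equations. They left open the class of systems in which this happens. They also introduced the non-normal model with independent Gaussian entries, the standard connectivity of random neural networks [4], but did not determine its reduction.

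In that model the spectral projector of an eigenvalue has norm of order $\sqrt N$ [5, 6]. The usual existence proof needs this norm times the local Lipschitz constant of the nonlinearity to be small. It therefore reaches only amplitudes that vanish as $N\to\infty$.

In this paper we show that $\kappa\asymp\sqrt N$ separates two regimes for rotation-invariant connectivity. For nonlinearities with bounded derivatives and slope below the damping, a center manifold of macroscopic size exists in both (Theorem 5). Under a moment condition on the matrix, the reduced equations below the threshold are deterministic and symmetric to all orders (Theorem 7). At the threshold, if both conditions hold and the units have a quadratic term, every envelope dynamics is approximated with positive probability (Theorem 8). For Gaussian matrices of even size this probability can be brought close to one by choosing the eigenvalues (Theorem 10). We also find that in the Gaussian network of van der Pol units, a randomly chosen real eigenvalue gives a subcritical Hopf bifurcation with limiting probability about $8.07\%$ (Corollary 11).

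Low-rank terms of norm $\sqrt N$ are known to create sample-dependent outlying eigenvalues [7, 8]. Sample-dependent collective dynamics was found numerically and by approximate reduction in [9]. Low-rank terms of bounded norm are treated by mean-field theory in [10], and we use the device of opening the feedback loop that appears there. The method of realizing prescribed vector fields on invariant manifolds is due to Poláčik [11]. It has been applied to networks with designed weights [12], and chaos on network center manifolds has been obtained by designing the coupling [13]. Here the units are fixed and the matrix is typical.

The paper is organized as follows. After defining the model, we estimate the response of the damped network to an input and project that response onto the left eigenvectors. These estimates give the center manifold. We then find the joint law of its Taylor coefficients, treat the two regimes, and end with the Gaussian matrix.

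## II. Definitions

We study the network of [2],
$$\dot x=y+f(x)+Mx,\qquad \dot y=-x,\qquad z=(x,y)\in\mathbb R^{2N}.\tag{1}$$
The smooth function $f$ acts entrywise, satisfies $f(0)=f'(0)=0$, and has Taylor coefficients $c_2,c_3,\dots$. Products of vectors are entrywise.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and
$$\|h\|_p=\Big(N^{-1}\sum_i|h_i|^p\Big)^{1/p}.$$
Thus $\|z\|_2$ is the amplitude per unit. Constants $C,c$ do not depend on $N$.

## III. Connectivity Matrix $M$

Fix $k$ and $0<b<d$. For each $N$ take deterministic real matrices $B^\circ,V^\circ,W^\circ,\Lambda_0$, of sizes $N\times N$, $N\times k$, $k\times N$ and $k\times k$. Let $Q$ be Haar distributed on $O(N)$ and put
$$B=QB^\circ Q^T,\qquad V=QV^\circ,\qquad W=W^\circ Q^T.$$
A superscript $\circ$ always denotes the unrotated object. We assume throughout that
$$\|B+dI\|\le b,\quad BV=V\Lambda_0,\quad WB=\Lambda_0W,\quad V^TV=WV=I_k.\tag{2}$$
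Any random triple $(B,V,W)$ with a rotation-invariant law that satisfies (2) is a mixture of such models.

The selected eigenvalues are moved by the Brauer shift
$$M=B+V(\Lambda-\Lambda_0)W,$$
where $\Lambda$ is a fixed real $k\times k$ matrix. Their non-normality is measured by
$$\Sigma_N=N^{-1}(WW^T-I)=N^{-1}(W-V^T)(W-V^T)^T.$$
The projector norm $\kappa=\|VW\|$ satisfies $\kappa^2=1+N\|\Sigma_N\|$.

Put $g=\sqrt N\,V$ and $\ell=W/\sqrt N$. On pairs these act componentwise. The critical coordinates $\xi=(X,Y)=\ell z$ obey
$$\dot\xi=L\xi+(\ell f(x),0),\qquad L\xi=(Y+\Lambda X,-X).\tag{3}$$
Define $L_0$ and $\mathcal B$ like $L$, with $\Lambda_0$ and $B$ in place of $\Lambda$. The eigenvalues $s$ of $L$ satisfy $s+1/s\in\operatorname{spec}\Lambda$, so they are imaginary when those of $\Lambda$ are.

Two further hypotheses will be invoked by name.

**(F)** The derivatives $f',f'',\dots$ are each bounded, and $\sup f'<d-b$.

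**(B)** For real polynomials $\varphi,\psi$, the limit $\langle\varphi,\psi\rangle=\lim N^{-1}\operatorname{tr}\varphi(B)^T\psi(B)$ exists, and this form is positive definite.

If $d-b\ge1$, (F) holds for the biased sigmoid $\tanh(x+\theta)$ minus its tangent line at $0$, and $c_2\ne0$ when $\theta\ne0$. Condition (B) holds for both Gaussian ensembles of [2]. The antisymmetric one has $\Sigma_N=0$.

## IV. The Network with Its Feedback Loop Opened

Assume (F) in Sections IV–VI. The shift acts on the damped network as the feedback $g(L-L_0)\xi$. We first replace it by a prescribed history $a:(-\infty,0]\to\mathbb R^m$:
$$\dot z=\mathcal Bz+(f(x),0)+Ha(t),\qquad Ha=\sqrt N\,(QH_1^\circ a,\,QH_2^\circ a).\tag{4}$$
Here $m$ is fixed and the $H_i^\circ$ are deterministic with bounded norm. All estimates are uniform in the unrotated data.

**Lemma 1.** There is $\gamma>0$ such that, for every diagonal $D(t)$ with entries in $[\inf f',\sup f']$, the propagator of $\dot z=\mathcal Bz+(D(t)x,0)$ from $s$ to $t\ge s$ has norm at most $Ce^{-5\gamma(t-s)}$. The same bound holds for $e^{(t-s)L_0}$.

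*Proof.* The derivative of $|x|^2+|y|^2-2\epsilon\,x\cdot y$ is at most
$$-2(d-b-\sup f'-\epsilon)|x|^2-2\epsilon|y|^2+C\epsilon|x||y|,$$
which is negative definite for small $\epsilon$. The argument also applies to $\Lambda_0=V^TBV$ with $D=0$. ∎

Hence (4) is contracting. For bounded $a$ it has a unique bounded solution $z[a]$, and $\|z[a](t)\|_2\le C\sup|a|$. Let $R(t,s)$ be the propagator with $D=f'(x[a])$.

An *impulse* is a time $s\le0$ together with a coordinate vector $e\in\mathbb R^m$. For a list $S$ of impulses, let $\#S$ be its length and $-|S|$ its earliest time. For one impulse put $z_S(t)=R(t,s)He\,1_{t\ge s}$ and $q_S=0$. For longer lists put
$$z_S(t)=\int_{-\infty}^tR(t,t')(q_S(t'),0)\,dt',\qquad q_S=\sum_\pi f^{(\#\pi)}(x)\prod_{I\in\pi}x_I,\tag{5}$$
where $\pi$ runs over partitions of $S$ into at least two blocks. By variation of constants, the $z_S=(x_S,y_S)$ with $\#S=j$ form the integral kernel of $D^jz[a]$. The kernel for the pair $(x(0),f(x(0)))$ is
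$$h_S=(x_S,\ f'(x)x_S+q_S)\big|_{t=0}.$$

Put $w_S(t)=e^{-4\gamma(t+|S|)}$. Each $x_I$ vanishes before its last impulse, so $\prod_Iw_I\le w_S$ wherever a product in (5) is nonzero. Induction gives the crude bound
$$|z_S(t)|+|q_S(t)|\le CN^{\#S/2}w_S(t).\tag{6}$$

Write $a_t=a(t+\cdot)$ and $|a|_\eta=\sup_{t\le0}e^{\eta t}|a(t)|$. Let $\mathcal A_r(\rho)$ be the convex, shift-invariant class of $C^r$ histories whose derivatives of orders $0,\dots,r$ are bounded by $\rho$. For a functional $\Xi$ on such a class, put
$$[\Xi]_j=\sup\Big\{|D^j\Xi[a](\nu_1,\dots,\nu_j)|:\ a\text{ in the class},\ |\nu_i|_{\eta_i}\le1,\ \eta_i\ge0,\ \sum\eta_i\le\gamma\Big\}.$$
Values in $\mathbb R^N$ or $\mathbb R^{2N}$ are measured here in $\|\cdot\|_2$.

Evaluating this derivative at all shifts produces a history whose $|\cdot|_{\sum\eta_i}$ norm is at most $[\Xi]_j$. These seminorms therefore obey the usual chain and product estimates. For fixed $N$, (6) makes them finite and justifies differentiation in exponentially growing directions by dominated convergence.

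**Lemma 2.** Given $r$ and $p\ge2$, there is $\rho_0>0$ such that, for deterministic $a$ with $|a|_0\le\rho_0$ and $\#S\le r+1$,
$$\big(\mathbb E\|x_S(t)\|_p^p\big)^{1/p}\le Cw_S(t).$$

*Proof.* Work on one component of $O(N)$. For a vector $h(Q)$, let $Jh$ be the linear map sending a skew matrix $E$ to $N^{-1/2}\partial_\theta h(e^{\theta E}Q)|_{\theta=0}$. For vectors $h$ and operators $T$ put
$$n_p(h)=(\mathbb E\|h\|_p^p)^{1/p},\qquad n_p(T)=\big(\mathbb E\,N^{-1}\operatorname{tr}(TT^T)^{p/2}\big)^{1/p}.$$
The Poincaré inequality on $SO(N)$ [14], in its $L^p$ form, reads
$$\|h_i-\mathbb Eh_i\|_{L^p}\le C_pN^{-1/2}\|\nabla h_i\|_{L^p}.$$
Our vectors are equivariant under permutations of the units, so $|\mathbb Eh_i|\le\mathbb E\|h\|_2$. Also $\sum_i(TT^T)_{ii}^{p/2}\le\operatorname{tr}(TT^T)^{p/2}$. Thus
$$n_p(h)\le\mathbb E\|h\|_2+C_p\,n_p(Jh).\tag{7}$$

Differentiating (4) in $Q$ gives $\|Jx(t)\|\le C\rho_0$. We prove $n_p(x_S)+n_p(Jx_S)\le Cw_S$ by induction on $\#S$, using larger exponents for shorter lists. Hölder's inequality for vectors and for Schatten norms gives $n_p(q_S)+n_p(Jq_S)\le Cw_S$. Hence $\|x_S\|_2$ has $L^p$ norm at most $Cw_S$.

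The variation of $z_S$ in the direction $E$ is propagated by $R$, with source
$$(EB-BE)x_S+f''(x)\,x_S\,\delta x+\delta q_S.$$
For a single impulse there is also the initial value $EHe$. Let $\omega=\sup_tn_p(x_S(t))/w_S(t)$, which is finite by (6). Then $n_p(Jx_S)\le C(1+\rho_0\omega)w_S$, and (7) gives $\omega\le C+C\rho_0\omega$. Take $\rho_0$ small. ∎

The true input depends on $Q$, so we need a bound for all inputs at once.

**Lemma 3.** For $r\ge1$ there is $\rho_0>0$ such that $K_S=\sup_{a\in\mathcal A_r(\rho_0)}\|h_S[a]\|_2$ satisfies, with probability tending to one,
$$\int_{\#S=j}K_S\,e^{2\gamma|S|}\,dS\le C,\qquad 1\le j\le r+1.\tag{8}$$
On this event $[z(0)]_j+[f(x(0))]_j\le C$ on $\mathcal A_r(\rho_0)$ for $j\le r+1$.

*Proof.* Put $T=(r+1)\gamma^{-1}\log N$. If $|S|>T$, then (6) gives $K_S\le Ce^{-3\gamma|S|}$.

Fix $S$ with $|S|\le T$. Choose $\theta>1/(4r+2)$ and $\epsilon>0$ with $(\theta+\epsilon)(r+1)\le\frac12$, and put $\tau=N^\theta$. By the entropy bound for $C^r$ balls [15], $\mathcal A_r(\rho_0)$ has a $\tau N^{-1/2}$-net in the uniform norm on $[-2T,0]$ whose log-cardinality is at most
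$$CT(\sqrt N/\tau)^{1/r}=o(\tau^2).$$

For a net point $a'$, call $Q'$ good if the corresponding kernels satisfy
$$\|h_S'\|_2\le Cw_S(0),\qquad \|x_I'(t)\|_\infty\le N^\epsilon w_I(t)\quad(I\subset S,\ -T\le t\le0).$$
Good matrices fill at least half of each component of $O(N)$. This follows from Lemma 2 with large $p$ and a union bound over a time grid of mesh $N^{-C}$. The grid suffices because, by (6), each kernel is $N^C$-Lipschitz after its last impulse.

By concentration on $SO(N)$ [14], $Q$ lies within Frobenius distance $\tau N^{-1/2}$ of a good matrix except with probability $Ce^{-c\tau^2}$. This bound survives a union over the net.

On the resulting event, compare any $(Q,a)$ with such a pair $(Q',a')$. Lemma 1 gives $|x-x'|\le C\tau$ on $[-T,0]$. The difference $z_I-z_I'$ is propagated by $R$ with source
$$(B-B')x_I'+(f'(x)-f'(x'))x_I'+q_I-q_I',$$
and with initial value $O(\tau)$ for a single impulse. Telescope the products, bounding one factor in Euclidean norm and the others in maximum norm. Induction gives
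$$|z_I-z_I'|+|q_I-q_I'|\le C(\tau N^\epsilon)^{\#I}w_I\le C\sqrt N\,w_I.$$
Hence $K_S\le Cw_S(0)$.

Thus for each $S$ we have $K_S\le Ce^{-3\gamma|S|}$ outside an event of probability $Ce^{-c\tau^2}$. By (6) and Fubini's theorem, the exceptional pairs $(S,Q)$ contribute $o(1)$ to the expectation of the integral in (8). This proves (8), and with it the bounds for $x$ and $f(x)$. The bound for $z$ follows from (4) and Lemma 1. ∎

## V. Projection onto the Left Eigenvectors

Now take $Ha=ga$ with $a\in\mathbb R^{2k}$, and define
$$\Phi[a]=\ell f(x[a](0)).$$
Then $\Phi[0]=0$, $D\Phi[0]=0$, and
$$\tfrac{d}{dt}\,\ell z=L_0\,\ell z+a(t)+(\Phi[a_t],0).\tag{9}$$
The Cauchy–Schwarz bound on $\Phi$ can be of order $\sqrt N$, and $\ell$ is not independent of $x[a]$. We recover independence by resampling one left eigenvector at a time.

Call $\Theta=\Theta_N$ *tame* if $\limsup_N\mathbb P(\Theta>t)\le C_pt^{-p}$ for all $p,t>0$.

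**Lemma 4.** Suppose $\|\Sigma_N\|\le K$.

(a) For each $r\ge1$ there is $\rho_1>0$ such that $\max_{j\le r}[\Phi]_j$ on $\mathcal A_r(\rho_1)$ is tame.

(b) For each small $\rho$, the variable $\rho^{-1}\sup_{\mathcal A_0(\rho)}|\Phi|$ is tame, with constants independent of $\rho$.

*Proof.* Write a row of $\ell$ as $v^T/\sqrt N+\sigma u^T$. Here $v$ is a column of $V$, $u$ is a unit vector in $V^\perp$ with $Q^Tu$ deterministic, and $0\le\sigma\le\sqrt K$.

Given $Q$, draw $\tilde u$ uniformly from the unit sphere of $V^\perp$. With probability tending to one, $|u-\tilde u|\ge1$. Put
$$n=\frac{u-\tilde u}{|u-\tilde u|},\qquad \tilde Q=(I-2nn^T)Q,\qquad \tilde B=\tilde QB^\circ\tilde Q^T.$$
The matrix $\tilde Q$ is $Q$ multiplied on the right by a reflection independent of $Q$. So $\tilde Q$ is Haar distributed, is independent of $\tilde Q^Tu=Q^T\tilde u$, and satisfies $\tilde QV^\circ=V$. In particular, $u$ is uniform on the sphere of $V^\perp$ given $\tilde Q$.

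A direct calculation gives
$$B-\tilde B=2nn^TB-2\tilde Bnn^T.$$
Let $\tilde x[a,\alpha]$ be the response of the network with matrix $\tilde B$ and two further input columns $(\sqrt Nn,0)$ and $(\sqrt N\tilde Bn,0)$. Lemma 3 applies to it, conditionally on $\tilde Q^Tu$. Uniqueness of bounded solutions gives
$$x[a]=\tilde x[a,\alpha[a]],\qquad \alpha[a]=2N^{-1/2}\big(n^TBx[a],\,-n^Tx[a]\big).$$
The chosen component of $\Phi[a]$ therefore equals
$$N^{-1/2}v^Tf(x[a])+\sigma u^Tf(\tilde x[a,0])+\mathcal H[a]\,\beta[a],\tag{10}$$
evaluated at time $0$, where $\beta=\sigma\sqrt N\alpha$ and
$$\mathcal H[a]\beta=\int_0^1N^{-1/2}u^TD(f\circ\tilde x)[a,\theta\alpha[a]](0,\beta)\,d\theta.$$

(a) Work on the events of Lemma 3. The first term of (10) has bounded seminorms.

The time derivatives of $x[a]$ are its functional derivatives applied to $\dot a,\ddot a,\dots$. Hence $(a,\theta\alpha[a])\in\mathcal A_r(C\rho_1)\subset\mathcal A_r(\rho_0)$ for small $\rho_1$. It follows that $\mathcal H$ has bounded derivatives through order $r$. Since $D(f\circ\tilde x)[0]=0$, the norm of $\mathcal H[a]$ itself is at most $C\rho_1$.

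Next consider the three functionals
$$u^Tf(\tilde x[a,0](0)),\qquad \tilde u^Tx[a](0),\qquad \tilde u^TBx[a](0).\tag{11}$$
In each, a conditionally uniform unit vector is paired with a fixed family $h[a]$. The increments are sub-Gaussian with constant $C\|h[a]-h[a']\|_2$. The $\epsilon$-entropy of $\mathcal A_1(1)$ in $|\cdot|_\gamma$ is $O(\epsilon^{-1}\log(2/\epsilon))$, and its square root is integrable at $0$. So if $h$ is bounded by $K'$ and $K'$-Lipschitz in $|\cdot|_\gamma$, Dudley's inequality [16] bounds the $L^p$ norm of the supremum by $C_pK'$.

Apply this to the functionals themselves, and to each kernel with
$$K'=K_S+\int K_{S\cup s}\,e^{\gamma|s|}\,ds.$$
Integrate against $e^{\gamma|S|}dS$ and use (8). We find that the seminorms of (11) through order $r$ are bounded by a tame variable $\Theta\ge1$.

It remains to bound $\beta$. Up to terms with bounded seminorms, $\sigma u^Tx$ and $\sigma u^TBx$ are components of $\ell x$ and $\Lambda_0\ell x$. By (9) and Lemma 1, $[\ell z(0)]_j\le C(1+[\Phi]_j)$. Thus $[\beta(0)]_j\le C(\Theta+[\Phi]_j)$. Applying the product rule to (10) and summing over the $k$ rows gives
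$$[\Phi]_j\le C\Theta+C\sum_{i<j}[\Phi]_i+C\rho_1[\Phi]_j.$$
For small $\rho_1$ the last term is absorbed, and induction on $j$ proves (a).

(b) Let $\bar a(t)=\int_{-\infty}^te^{s-t}a(s)\,ds$, which lies in $\mathcal A_1(2\rho)$. Applying Lemma 1 to differences of $z-H\bar a$ gives
$$\|x[a](0)-x[a'](0)\|_2\le C|\bar a-\bar a'|_\gamma,$$
and likewise for $\tilde x[a,0]$. Dudley's inequality now bounds (11) by $\rho\Theta$ with $\Theta\ge1$ tame.

With probability tending to one, $\|\sqrt Nu\|_4\le2$. Since $|f'(x)|^4\le Cx^2$, we get $\|\sqrt Nu\,f'(\tilde x)\|_2\le C\sqrt\rho$, and so $|\mathcal H\beta|\le C\sqrt\rho\,|\beta|_0$. Then (10) yields $\sup|\Phi|\le C\rho\Theta+C\sqrt\rho\,\sup|\Phi|$. ∎

## VI. Center Manifold Reduction

**Theorem 5.** Assume (F) and $\|\Sigma_N\|\le K$. Fix $r\ge2$ and a matrix $\Lambda_*$ with purely imaginary spectrum. For each small $\rho>0$ there are events $\mathcal E_N(\rho)$, with
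$$\limsup_N\mathbb P(\mathcal E_N(\rho)^c)\le C_p\rho^p\quad\text{for every }p,$$
on which the following holds for all $\Lambda$ in a fixed neighborhood of $\Lambda_*$. There is a $C^r$ lift $\Psi=(\Psi_x,\Psi_y)$ defined on $|\xi|\le\rho$ such that:

(a) $\ell\Psi(\xi)=\xi$, $\Psi(0)=0$ and $D\Psi(0)=g$. The lift carries solutions of
$$\dot\xi=L\xi+(F(\xi),0),\qquad F=\ell f(\Psi_x),\tag{12}$$
to solutions of (1).

(b) $|D^jF|+\|D^j\Psi\|_2\le C\rho^{1-j}$ for $j\le r$.

(c) A solution starting close enough to the manifold satisfies
$$|z(t)-\Psi(\xi(t))|\le C_Ne^{-\gamma t/3}|z(0)-\Psi(\xi(0))|$$
for as long as $|\xi|\le\rho$.

(d) Every solution with $|\xi(t)|\le\rho$ for all $t\ge0$ satisfies $|z(t)-\Psi(\xi(t))|=O(e^{-\gamma t/2})$.

Only the required closeness in (c) and the prefactors in (c) and (d) may depend on $N$.

*Proof.* Let $\mathcal E_N(\rho)$ be the event that the variables of Lemma 4(a), for orders $1$, $2$ and $r+1$, and that of Lemma 4(b), at radius $C_0\rho$, are at most $\Theta=\rho^{-1/4}$. Here $C_0$ is a large constant. The rescaled functional $\Phi_\rho[a]=\rho^{-1}\Phi[\rho a]$ then satisfies $[\Phi_\rho]_j\le C\rho\Theta$ on $\mathcal A_{r+1}(C_0)$ for $j\le r+1$.

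*Construction.* We use a variant of Lanford's fixed point argument [17], with the reduced field as the unknown. Put $\eta=\gamma/(r+1)$. For small $\epsilon$ choose an inner product with $|\zeta|_*\le|\zeta|/2$ and $|\langle L\zeta,\zeta\rangle_*|\le\epsilon|\zeta|_*^2$ for all $\Lambda$ near $\Lambda_*$. Let $p(\zeta)=3\epsilon\chi(|\zeta|_*)\zeta$, where $\chi$ is smooth, vanishes on $[0,1]$, and has $\chi(2)=1$.

Consider maps $U$ from the ball $|\zeta|_*\le2$ to $\mathbb R^k$ such that $U(0)=0$ and $(U,0)$ has $C^{r+1}$ norm at most $\epsilon$ with respect to $|\cdot|_*$. The field $L\zeta+p(\zeta)+(U(\zeta),0)$ points outward on the boundary, so its backward orbits $\zeta_U(t;\zeta)$ stay in the ball. For small $\epsilon$, Gronwall's inequality gives
$$|\partial_\zeta^j\zeta_U|_{j\eta}\le C\quad(j\le r+1),\qquad |\zeta_U-\zeta_{U'}|_\eta\le C\sup|U-U'|.$$

Define
$$a_U(\cdot;\zeta)=(L-L_0)\zeta_U+p(\zeta_U)\in\mathcal A_{r+1}(C_0),\qquad \mathcal TU(\zeta)=\Phi_\rho[a_U(\cdot;\zeta)].$$
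The $C^{r+1}$ norm of $\mathcal TU$ and the Lipschitz constant of $\mathcal T$ in $C^0$ are at most $C\rho^{3/4}$. So for small $\rho$ the iterates stay in the class and converge in $C^0$, hence in $C^r$, to a fixed point $U$. Set
$$a^\xi=\rho\,a_U(\cdot;\xi/\rho),\qquad \Psi(\xi)=z[a^\xi](0),\qquad F(\xi)=\rho\,U(\xi/\rho)=\Phi[a^\xi].$$

Both $\ell z[a^\xi]$ and $\rho\zeta_U$ are bounded solutions of (9) with the same forcing, so they coincide. For $|\xi|\le2\rho$ the term $p$ vanishes, and the input equals the true feedback $(L-L_0)\ell z$. This gives invariance. Tangency holds because the linear response at $a=0$ lies in the range of $g$. This proves (a), and (b) follows from the bound on $U$ and Lemma 3.

*Proof of (c).* Put $e=z-\Psi(\xi)$ and $\phi=\ell f(x)-F(\xi)$. Then
$$\dot e=\mathcal Be+(f(x)-f(\Psi_x),0)-D\Psi(\xi)(\phi,0).$$
Linearizing along an orbit on the manifold gives
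$$e(t)=R(t,0)e(0)-\int_0^tR(t,s)D\Psi(\xi(s))(\phi(s),0)\,ds,\qquad \phi=\ell\big(f'(x)e_x\big).$$
The integrand is the linear response at time $t$ to a change of input supported before time $s$. Seen from time $t$, this change has $|\cdot|_\gamma$ norm at most $Ce^{-\gamma(t-s)}|\phi(s)|$. Its contribution to $\phi(t)$ is obtained by applying $D\Phi$. Hence
$$|\phi(t)|\le C_Ne^{-\gamma t}|e(0)|+C\rho\Theta\int_0^te^{-\gamma(t-s)}|\phi(s)|\,ds.$$
So $\phi$ and $e$ are at most $C_Ne^{-\gamma t/2}|e(0)|$ in the linearized equation. Choose a time $T_N$ with $C_Ne^{-\gamma T_N/2}\le\frac12e^{-\gamma T_N/3}$. Close enough to the manifold, the nonlinear flow contracts $e$ by $e^{-\gamma T_N/3}$ over that time. Iteration gives (c).

*Proof of (d).* Let $\hat a$ be the true feedback $(L-L_0)\xi(t)$ multiplied by a smooth ramp that rises from $0$ to $1$ on $[t_0-1,t_0]$. By Lemma 1, $z-z[\hat a]$ and its time derivative are $O(e^{-5\gamma t})$.

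Since $\hat a_t\in\mathcal A_0(C_0\rho)$, equation (3) gives $|\dot\xi|\le C\rho\Theta$ for large $t$. After increasing $t_0$ we have $\hat a_t\in\mathcal A_1(C\rho\Theta)$, and differentiating (3) gives $|\ddot\xi|\le C\rho\Theta^2$ for large $t$. After increasing $t_0$ again, $\hat a_t\in\mathcal A_2(C\rho\Theta^2)$. This class also contains every $a^\xi$, and on it $[\Phi]_1\le C\rho\Theta^3=C\rho^{1/4}$.

Comparing $\xi$ with the backward orbit through $\xi(t)$ gives
$$|\hat a_t-a^{\xi(t)}|_\gamma\le C\int_{t_0}^te^{-\gamma(t-s)}|\phi(s)|\,ds+O(e^{-\gamma t}).$$
Also $\phi(t)=\Phi[\hat a_t]-\Phi[a^{\xi(t)}]+O(e^{-5\gamma t})$. Gronwall's inequality shows that $\phi$, and then the left side above, is $O(e^{-\gamma t/2})$. Lemma 1 finishes the proof. ∎

## VII. Joint Law of the $\Gamma$'s

From now on $\Lambda$ has purely imaginary spectrum. The Taylor coefficients of $F$ are then determined by the invariance equation [1], whether or not (F) holds.

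Let $P=I-VV^T$, and let $B_\perp$ be $PBP$ acting on $V^\perp$. For $\psi=P\Psi$ the equations are
$$\Psi=g\xi+\psi-g\ell\psi,\qquad D\psi\,\big(L\xi+(F,0)\big)=\big(\psi_y+B_\perp\psi_x+Pf(\Psi_x),\,-\psi_x\big).\tag{13}$$

Let $\mathcal R$ be the algebra of real rational functions without poles in $|s+d|\le b$. On homogeneous polynomials, differentiation along $L\xi$ has imaginary spectrum. So (13) is solved at each degree by a matrix with entries $\varphi(B_\perp)$, where the functions $\varphi\in\mathcal R$ depend only on $\Lambda$ and the degree. Fix $r$, and choose linearly independent $1,\varphi_1,\dots,\varphi_J\in\mathcal R$ whose span contains all products of at most $r$ entries occurring through degree $r$.

Define formal expressions recursively:

- The *letters* of degree $1$ are the columns $g_1,\dots,g_k$ of $g$.
- A *monomial* is a product of at least two letters. Its degree is the sum of their degrees.
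- The letters of degree $n\ge2$ are the vectors $\varphi_j(B_\perp)Ph$, with $1\le j\le J$ and $h$ a monomial of degree $n$.

By induction in (13), the coefficients of $F$ through degree $r$ are fixed polynomials, depending only on $f$ and $\Lambda$, in the quantities
$$\Gamma_h=\ell h,\qquad \mu_h=V^Th/\sqrt N.$$
Here $h$ runs over letters and monomials of degree at most $r$. The $\Gamma_h$ extend the normalized eigenvector sums of [2].

The form in (B) extends to $\mathcal R$ by Taylor expansion about $-d$. It remains positive definite, as one sees by clearing denominators. It is unchanged when $B$ is replaced by $B_\perp$, because $\varphi(B_\perp)P=P\varphi(B)$ differs from $\varphi(B)$ by a bounded matrix of rank at most $k$.

List the monomials of degree at most $r$ as $h_1,h_2,\dots$, in order of nondecreasing degree.

**Lemma 6.** Assume (B). One can construct $Q$ together with independent standard Gaussian vectors $\zeta_l\in\mathbb R^N$ so that every letter or monomial $h$ of degree at most $r$ satisfies
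$$Q^Th=g^\circ\mu_h+\sum_l\psi_{h,l}(B_\perp^\circ)P^\circ\zeta_l.\tag{14}$$
The $\psi_{h,l}$ lie in a fixed finite-dimensional subspace of $\mathcal R$. They and the $\mu_h$ converge in probability to constants determined by the form in (B). For $h=h_i$ we have $\psi_{h,l}=0$ when $l>i$, and $\psi_{h,i}$ is a scalar with positive limit.

*Proof.* We use the conditioning method of [18, 19]. After finitely many pairs $(e,Qe)$ have been revealed, $Q$ is a Haar isometry between the orthogonal complements of the revealed vectors.

Suppose we ask for the partner of a new vector on either side, and that the normalized Gram matrix of the enlarged family has a nonsingular deterministic limit. The partner is then a linear combination of the earlier partners plus a multiple of a fresh standard Gaussian vector. All coefficients converge in probability, and the last one has a positive limit.

Reveal $g$ first. At step $i$, reveal $Q^Th_i$ and then the letters $Q\varphi_j(B_\perp^\circ)P^\circ Q^Th_i$. Along with (14), we prove by induction that the empirical mixed moments of the revealed letters converge to those of a random vector with a density.

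The monomial $h_i$ involves only letters already revealed. Distinct monomials in variables with a joint density are linearly independent, so the Gram condition holds for $h_i$. This gives (14) for $h_i$, with fresh vector $\zeta_i$, and hence for its letters.

Concentration of Gaussian quadratic forms gives
$$N^{-1}\big(\varphi(B_\perp^\circ)P^\circ\zeta_l\big)\cdot\big(\psi(B_\perp^\circ)P^\circ\zeta_{l'}\big)\to\delta_{ll'}\langle\varphi,\psi\rangle.$$
In the limit, the coefficients of $\zeta_i$ in $h_i$ and its letters are a positive multiple of $1,\varphi_1,\dots,\varphi_J$. Earlier vectors do not involve $\zeta_i$. So the Gram condition also holds for the new letters.

Each new letter is therefore, in the limit, a polynomial in the earlier ones plus an independent nondegenerate Gaussian. This preserves both the convergence of moments and the existence of a density. ∎

Since $\ell P\psi(B)=\psi(\Lambda_0)\ell-V^T\psi(B)/\sqrt N$, applying $\ell^\circ$ to (14) gives
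$$\Gamma_h=\mu_h+\sum_l\psi_{h,l}(\Lambda_0)\,\ell^\circ\zeta_l+o_{\mathbb P}(1).\tag{15}$$
The vectors $\ell^\circ\zeta_l$ are independent centered Gaussians with covariance $\Sigma_N+I/N$. For the letter $\varphi_j(B_\perp)Ph$ we have $\mu=0$, and its $\Gamma$ equals $\varphi_j(\Lambda_0)(\Gamma_h-\mu_h)+o_{\mathbb P}(1)$.

## VIII. When the Even Nonlinearities Disappear

Let $F^{(r)}$ be the Taylor polynomial of $F$ of degree $r$.

**Theorem 7.** Assume (B), and let $\Lambda$ have purely imaginary spectrum. Condition (F) is not needed.

(a) If $\Lambda_0$ and $\Sigma_N$ converge, then $F^{(r)}$ converges in law for every $r$. The limiting coefficients are polynomials in jointly Gaussian variables.

(b) If $\Sigma_N\to0$, then $F^{(r)}$ converges in probability to a deterministic polynomial $F_\infty^{(r)}$, and
$$F_\infty^{(r)}(OX,OY)=OF_\infty^{(r)}(X,Y)$$
for every $O\in O(k)$ commuting with $\Lambda$. In particular, all even terms vanish.

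(c) If $\Sigma_N\not\to0$ and $c_n$ is the first nonzero Taylor coefficient of $f$, then the degree $n$ part of $F$ has no deterministic limit in probability.

Thus, when $c_2\ne0$, the even terms vanish in the limit if and only if $\kappa=o(\sqrt N)$.

*Proof.* Part (a) follows from (15).

If $\Sigma_N\to0$, then $\Gamma_h-\mu_h\to0$, so the limit depends only on $f$, $\Lambda$ and the form in (B). Replace $(V,W,\Lambda_0)$ by $(VO,O^TW,O^T\Lambda_0O)$. This preserves $M$ and the hypotheses, and it replaces $F$ by $O^TF(O\,\cdot)$. The limit is unchanged, which proves (b). The choice $O=-I$ is always allowed.

For (c), the degree $n$ part is $c_n\ell h$ with $h=(gX)^n$. Fix $|X|=1$. Given $V$, the vector $Q^TPh$ is uniform on a sphere. So $\ell h$ has the law of
$$\mu_h+(1+o_{\mathbb P}(1))\,\|Ph\|_2\,\Sigma_N^{1/2}\mathcal Z,\tag{16}$$
with $\mathcal Z$ standard Gaussian in $\mathbb R^k$. If $\mathsf g$ is a scalar standard Gaussian, then $\mu_h\to(\mathbb E\mathsf g^{n+1})X$ and $\|Ph\|_2^2\to\mathbb E\mathsf g^{2n}-(\mathbb E\mathsf g^{n+1})^2>0$. So (16) does not concentrate. ∎

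## IX. Arbitrary Envelope Dynamics at the Threshold

Let $\Lambda=0$ and $Z=(X-iY)/2\in\mathbb C^k$, so that $X=Z+\bar Z$ and $\dot Z=iZ+F/2$. The term $Z^\alpha\bar Z^\beta$ has *frequency* $|\alpha|-|\beta|$. The standard normal form transformation [20] removes, through degree $r$, every term of frequency other than $1$. It leaves
$$\dot Z=iZ+\sum_{n\text{ odd},\ 3\le n\le r}G_n(Z)+O(|Z|^{r+1}).$$
The homogeneous terms $G_n$ govern the slow envelope of the oscillation.

In the regime of Theorem 7(b), the limiting $G_n$ commute with $O(k)$ and with phase rotations. The invariants $|Z|^2$ and $|Z\cdot Z|^2$ then obey a closed planar system at every order of truncation, however large $k$ is. At the threshold no such constraint remains.

An *envelope field* is a $C^1$ vector field $G$ on the shell $\mathcal S=\{\frac12\le|Z|\le1\}$ with $G(e^{i\theta}Z)=e^{i\theta}G(Z)$. The quotient of $\mathcal S$ by the phase contains a ball of dimension $2k-1$, and every $C^1$ field on that ball lifts to an envelope field. For $k=2$ this includes the Lorenz system.

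We say that the network *realizes $G$ to accuracy $\varepsilon$ at amplitude $\delta$* if it has a manifold as in Theorem 5 with the following property. After a near-identity change of $Z$ and division by $\delta$, the flow on $\mathcal S$ is
$$\dot Z=iZ+\tau\,\big(G(Z)+E(Z)\big),\qquad \|E\|_{C^1(\mathcal S)}\le\varepsilon,\tag{17}$$
where $\tau>0$ does not depend on $N$.

**Theorem 8.** Assume (F), (B), $c_2\ne0$, $\Lambda=0$ and $K^{-1}I\le\Sigma_N\le KI$. For every envelope field $G$, every $\varepsilon>0$ and every sufficiently small $\delta$, the probability of realizing $G$ to accuracy $\varepsilon$ at amplitude $\delta$ has positive lower limit as $N\to\infty$.

*Proof.* Approximate $G/|Z|^2$ in $C^1$ by a polynomial, average over the phase, and multiply by $|Z|^2$. We may thus assume that $G=\sum G_n^*$ is a polynomial with homogeneous parts of odd degrees $3\le n\le r$.

Pass to a subsequence along which $\Lambda_0$ and $\Sigma_N$ converge. By (15), the family $(\Gamma_{h_i})_i$ converges to a Gaussian vector $\Gamma\in\mathbb R^D$ for some $D$. The triangular structure in Lemma 6 bounds its covariance above and below. Its density is therefore bounded below on bounded sets, uniformly over subsequences.

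*Step 1: the leading dependence on $\Gamma$.* At frequency $\omega$, the $x$-component of (13) is solved by
$$R_\omega(s)=\frac1{i(\omega-1/\omega)-s}\quad(\omega\ne0),\qquad R_0=0.$$
The functions $R_1=R_{-1}$ and $R_\omega$, $2\le|\omega|\le r$, have distinct poles. We may therefore include them in the basis that defines the complexified letters. Write $R_\omega h$ for the letter $R_\omega(B_\perp)Ph$, and define
$$\hat x=g(Z+\bar Z)+\sum_{\alpha,\beta}Z^\alpha\bar Z^\beta\,R_{|\alpha|-|\beta|}T_{\alpha\beta},\qquad f(\hat x)=\sum_{\alpha,\beta}Z^\alpha\bar Z^\beta\,T_{\alpha\beta}.$$
This is (13) with the terms $g\ell\psi$ and $D\psi\,(F,0)$ omitted. At order $n$ in $\xi$, the omitted terms contribute to $f(\Psi_x)$ only monomials of degree less than $n$. Hence
$$G_n=\tfrac12\sum_{|\alpha|=|\beta|+1=(n+1)/2}Z^\alpha\bar Z^\beta\,\ell T_{\alpha\beta}+\text{a polynomial in the }\Gamma_h\text{ with }\deg h<n.\tag{18}$$

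*Step 2: every $G_n$ can be attained.* Let $n=2m+1$, $|\alpha|=m+1$ and $|\beta|=m$. List the indices in $\alpha$ and then those in $\beta$ as $a_1,\dots,a_n$. Let $\omega_2,\dots,\omega_{n-1}$ be the sequence $2,3,\dots,m+1,m,\dots,2$. Consider the monomial
$$g_{a_n}R_{\omega_{n-1}}\big(g_{a_{n-1}}\cdots R_{\omega_2}(g_{a_2}g_{a_1})\big).$$
Every product in it has two factors, so only $c_2$ contributes to it. The successive frequencies determine whether each $g_{a_j}$ with $j<n$ carries $Z$ or $\bar Z$. Its coefficient in $f(\hat x)$ is therefore a positive multiple of
$$c_2^{n-1}\,Z_{a_1}\cdots Z_{a_{m+1}}\,\bar Z_{a_{m+2}}\cdots\bar Z_{a_{n-1}}\,(Z_{a_n}+\bar Z_{a_n}).$$

Among the $T$'s of frequency $\pm1$, this monomial occurs only in $T_{\alpha\beta}$. Its conjugate occurs only in $T_{\beta\alpha}=\overline{T_{\alpha\beta}}$. So the real and imaginary parts of the $T_{\alpha\beta}$ in (18) are linearly independent formal combinations of monomials. The first term of (18) is thus a surjective linear function of $(\Gamma_h)_{\deg h=n}$.

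*Step 3: rescaling.* Solving (18) degree by degree, we find $\Gamma^*$, bounded uniformly in $\delta\le1$, at which $G_n=\delta^{r-n}G_n^*$ for all $n$. Let $\mathcal O_\delta$ be the open set of Taylor polynomials whose coefficients are smaller than a large constant $C$ and whose normal form coefficients are within $\delta^r$ of these values. It contains the image of a ball of radius $c\delta^r$ about $\Gamma^*$. Hence
$$\liminf_N\mathbb P\big(F^{(r)}\in\mathcal O_\delta\big)\ge c\,\delta^{rD}.\tag{19}$$

Apply Theorem 5 with smoothness $r+1$ and $\rho=\delta^{1/(2r)}$. It gives $|D^{r+1}F|\le C\delta^{-1/2}$ on a ball of radius $\rho\gg\delta$. If also $F^{(r)}\in\mathcal O_\delta$, the rescaled normal form is
$$\dot Z=iZ+\delta^{r-1}G(Z)+O_{C^1}(\delta^{r-1/2}).$$
This is (17) with $\tau=\delta^{r-1}$ for small $\delta$. The event of Theorem 5 fails with asymptotic probability at most $C_p\delta^{p/(2r)}$. For $p>2r^2D$ and small $\delta$, this is less than half the bound in (19). ∎

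## X. Real Eigenvalues, Non-Normal Gaussian Matrix

Let $N$ be even, let $A$ have independent $\mathcal N(0,1/N)$ entries, and put $B=A-dI$ with $2<b<d$. It is standard that $\|A\|\to2$ and $N^{-1}\operatorname{tr}(A^T)^iA^j\to\delta_{ij}$ in probability. So (2) and (B) hold asymptotically.

Choose a fixed number of distinct real eigenvalues $\lambda_a$ of $A$ uniformly at random. Let $v_a$ be unit right eigenvectors with random signs, and let $w_a$ be the left eigenvectors with $w_av_a=1$. With $\hat V=(v_a)$, take $V=\hat V(\hat V^T\hat V)^{-1/2}$, and let $VW$ be the spectral projector. The resulting triple has a rotation-invariant law.

**Lemma 9.** Each pair $(\lambda_a,|w_a|^2/N)$ converges in law to $(\lambda,(1-\lambda^2)/\chi_2^2)$, where $\lambda$ is uniform on $[-1,1]$ and $\chi_2^2$ is an independent chi-squared variable with two degrees of freedom. Moreover, in probability,
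$$\hat V^T\hat V\to I,\qquad \Lambda_0-\operatorname{diag}(\lambda_a-d)\to0,\qquad \Sigma_N-\operatorname{diag}(|w_a|^2/N)\to0.$$

*Proof.* Fyodorov [6, Eq. (2.7)] shows that the intensity of the pairs $(\lambda,s)$, where $s=(|w|^2-1)/N$, divided by $\sqrt N$, converges pointwise on $|\lambda|<1$, $s>0$ to
$$\frac{1-\lambda^2}{2\sqrt{2\pi}\,s^2}\,e^{-(1-\lambda^2)/(2s)}.$$
The expected number of real eigenvalues is asymptotic to $\sqrt{2N/\pi}$ [21], which matches the total mass. So the convergence holds in $L^1$.

For even $N$, the sum of an even polynomial over the real eigenvalues fluctuates by $O_{\mathbb P}(N^{1/4})$ [22, Theorem 1.2]. Taking the constant polynomial gives the first claim. Taking all even polynomials shows that the empirical law of the $|\lambda|$'s converges to the uniform law. Hence the chosen eigenvalues are separated from each other in probability.

For two real eigenvalues, partial Schur decomposition [21] gives a leading block $\begin{pmatrix}\lambda_1&t\\0&\lambda_2\end{pmatrix}$. Its Jacobian does not involve $t$, so $t$ is $\mathcal N(0,1/N)$ under the intensity measure of ordered pairs. With probability tending to one, all pairs therefore have $|t|\le N^{-1/4}$. This gives
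$$|v_1\cdot v_2|\le|t|/|\lambda_1-\lambda_2|\to0,$$
as in [23]. The same argument for $A^T$ shows that the normalized left eigenvectors are asymptotically orthogonal. The remaining claims follow. ∎

**Theorem 10.** Assume (F) and $c_2\ne0$. For every $k$, every envelope field $G$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. For all large even $N$, with probability at least $1-\varepsilon$, the matrix $A-dI$ has $k$ real eigenvalues whose shift to zero makes the network (1) realize $G$ to accuracy $\varepsilon$ at amplitude $\delta$.

*Proof.* Take $r$ and $D$ from the proof of Theorem 8. Draw $m=\lceil\delta^{-rD-1}\rceil$ disjoint groups of $k$ real eigenvalues. Call a group regular if its own $\Sigma_N$ lies between $K^{-1}I$ and $KI$. By Lemma 9 and Markov's inequality, we can fix $K$, independently of $\delta$, so that at least half the groups are regular with asymptotic probability at least $1-\varepsilon/2$.

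Condition on the unrotated data. By Lemma 9 and a subsequence argument, it suffices to treat deterministic data satisfying (2) and (B) with the following properties. A fixed half of the groups is regular, $\hat V^T\hat V\to I$, and the matrices $\Lambda_0,\Sigma_N$ of all $mk$ eigenvalues converge to diagonal limits.

We claim that the Taylor polynomials obtained by shifting the different groups separately are asymptotically independent. Apply Lemma 6 to all $mk$ eigenvalues together. Let $P_j$ be the projection $P$ formed from group $j$ alone. The letters of that group have the form
$$P_j\varphi(B)h=\varphi(B_\perp)Ph+(P_j-P)\varphi(B)h.$$
By (14), $V^T\varphi(B)h/\sqrt N=\varphi(\Lambda_0)\mu_h+o_{\mathbb P}(1)$. So the last term is a combination of the columns of $g$ whose coefficients converge to constants. By induction, the letters and monomials of group $j$ are combinations of those of the joint system, with deterministic limiting coefficients.

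Up to $o_{\mathbb P}(1)$, the $\Gamma$'s of group $j$ use only its own $k$ rows of (15). Since $\Lambda_0$ and $\Sigma_N$ have diagonal limits, different rows are independent in the limit. This proves the claim.

By (19), the probability that no regular group has $F^{(r)}\in\mathcal O_\delta$, or that the event of Theorem 5 fails for some regular group, is asymptotically at most
$$(1-c\delta^{rD})^{m/2}+m\,C_p\,\delta^{p/(2r)}.$$
For large $p$ both terms tend to zero with $\delta$. Step 3 of Theorem 8 completes the proof. ∎

The same formulas give the law of the simplest bifurcation.

**Corollary 11.** Let $f$ be smooth with $c_2=0$ and $c_3<0$, for example $f(x)=-x^3$. Move a uniformly chosen real eigenvalue of $A-dI$ through zero. As $N\to\infty$ through even values, the probability that the resulting Hopf bifurcation is subcritical tends to
$$\frac12\left(1-\sqrt{\frac32}\,\arcsin\sqrt{\frac25}\right)\approx0.0807.$$

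*Proof.* Here $F=c_3(\ell g^3)X^3+O(|\xi|^4)$. So the bifurcation is subcritical if $\ell g^3<0$ and supercritical if $\ell g^3>0$ [20]. By (16) and Lemma 9, $\ell g^3$ converges in law to
$$3+\sqrt{3(1-\lambda^2)}\;t_2,$$
where $t_2$ is an independent Student variable with two degrees of freedom. Since $\mathbb P(t_2<-a)=\frac12\big(1-a/\sqrt{2+a^2}\big)$, the probability given $\lambda$ is
$$\frac12\left(1-\sqrt{\frac{3}{5-2\lambda^2}}\right).$$
Averaging over $[-1,1]$ gives the result. ∎

By (16), the corresponding probability tends to zero whenever $\Sigma_N\to0$.

## XI. Conclusion

Within the rotation-invariant networks considered here, the conditioning of the critical eigenvalues decides how much a center manifold description predicts. Below the scale $\sqrt N$, the reduced equations are independent of the sample and acquire a symmetry that the units lack. The loss of even terms observed in [2] is one consequence of that symmetry. At the scale $\sqrt N$, where the Gaussian matrix lies, the reduction is still valid at macroscopic amplitude under (F). But if $c_2\ne0$, its envelope equations can approximate any prescribed ones, and the choice of critical modes selects among them.

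Two restrictions remain. Theorems 5, 8 and 10 use (F), so for polynomial nonlinearities we obtain only the statements about Taylor coefficients and the Hopf bifurcation. Our proofs also use rotation invariance, and we do not treat sparse matrices or matrices with independent non-Gaussian entries.
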